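# Riemannian Frank–Wolfe over Geodesic Polytopes: PSPACE-Completeness and an Exponential Step Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization over a geodesic polytope, the closed geodesic convex hull of finitely many points. For rational positive definite matrices with the affine-invariant metric, and with the matrix size $d$ part of the input, we prove that approximating the distance to such a polytope to inverse-polynomial accuracy is PSPACE-complete. Hardness holds for block-diagonal matrices within distance $1/d$ of the identity. It also holds on the powers $\mathcal N^m$, with $m$ part of the input, of every fixed complete Riemannian manifold $\mathcal N$ that is not flat. The Riemannian Frank–Wolfe oracle over a polytope of positive definite matrices can be computed to inverse-polynomial accuracy in polynomial space. Using the open-loop step size $a/(k+a)$, we show that it cannot be approximated in polynomial time within any polynomial factor unless $\mathrm P=\mathrm{PSPACE}$. Finally, without complexity assumptions, we construct $3n+1$ matrices whose hull contains a point that takes $2^{n-2}$ geodesic interpolations to reach within inverse-polynomial distance.

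**Keywords:** Riemannian optimization, Frank–Wolfe method, geodesic convex hull, computational complexity, martingales

**MSC Classification:** 90C25, 90C60, 53C22, 68Q17

## 1 Introduction

We consider geodesically convex optimization over the convex hull of a finite set of points, called atoms. In Euclidean space this is the basic setting of the Frank–Wolfe method [10, 12]. Its linear subproblem is solved by scanning the atoms, and $k$ steps give error $O(1/k)$ for a smooth convex objective.

Weber and Sra [22] proved the same rate for Riemannian Frank–Wolfe (RFW) on compact geodesically convex sets. Scieur et al. [20] obtained linear convergence from a scaling inequality and a nonvanishing gradient. Chen [5] derived fast rates for the predetermined steps $a/(k+a)$ under error-bound or scaling conditions. These results count calls to an oracle that optimizes $\langle G,\operatorname{Log}_x y\rangle_x$ over feasible $y$. Their examples are matrix intervals and balls. Over a convex hull, scanning the atoms need not solve this subproblem, because its objective is not affine along geodesics.

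Geodesic hulls are known to be irregular. Lytchak and Petrunin [16] confirmed Berger's conjecture [2] that the hull of three points in a generic manifold need not be closed. Goodwin [11] found a finite set with noncompact closed hull in a Hadamard space. Positive results concern special spaces or different hulls. Lubiw, Maftuleac and Owen [15] compute hulls in two-dimensional CAT(0) complexes with one vertex. Boukhateb, Brunel and Stromme [4] give sparse approximations of the set of weighted barycenters, which agrees with the geodesic hull in constant curvature. For positive definite matrices, Fletcher et al. [9] replace the hull by an intersection of horoballs. These works leave open whether one can optimize efficiently, even approximately, over the geodesic hull itself.

Our first result answers this question. Approximating the distance from a positive definite matrix to the hull of finitely many others is PSPACE-complete (Theorem 5.3). The hard instances are minimum-distance problems whose objective has condition number $1+O(d^{-2})$, on a set of diameter at most $2/d$. A single nonzero sectional curvature, of either sign, suffices for hardness on the powers of a manifold (Theorem 4.4). Unlike the query lower bounds of [7], whose curvature effect appears on large domains, this obstruction is local.

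A second group of results concerns RFW. Its oracle over a matrix polytope has no polynomial-time approximation within a polynomial factor unless $\mathrm P=\mathrm{PSPACE}$ (Theorem 6.1). Unconditionally, methods that only interpolate between atoms and earlier iterates can require exponentially many steps in the number of atoms (Theorem 6.2). Table 1 compares these statements with earlier ones.

**Table 1.** Hulls of finite sets. Results of this paper concern inverse-polynomial accuracy and growing dimension.

| Geometry | Set | Result |
|---|---|---|
| Euclidean space | convex hull | membership by linear programming |
| Hyperbolic space or open hemisphere | geodesic hull | the same, in a projective chart |
| Two-dimensional CAT(0) complex with one vertex [15] | geodesic hull | polynomial time |
| Positive definite matrices [9] | horoball hull | approximation in fixed dimension |
| Positive definite matrices (this paper) | geodesic hull | distance is PSPACE-complete |
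| Powers of a nonflat manifold (this paper) | geodesic hull | distance is PSPACE-hard |

The proof reads a sequence of geodesic interpolations backward, as a martingale of weights on the atoms. The link between convexity and manifold-valued martingales is classical [8], and martingales with frozen coordinates appear in the work of Aumann and Hart [1]. We show that curvature detects, at third order, whether one linear form in the weights moves while another is positive. Conditions of this kind can force the martingale to play one of Papadimitriou's games against nature [18].

Section 2 fixes the geometric and computational setting. Section 3 proves the curvature expansion, and Section 4 gives the reduction. Section 5 develops the polynomial-space algorithm. Section 6 treats RFW, and Section 7 concludes.

## 2 Problem setting and the oracle over a geodesic polytope

We work either in a Hadamard manifold or in a product of small convex balls of a smooth complete manifold. In both cases minimizing geodesics are unique. Write
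$$x\#_\lambda y=\operatorname{Exp}_x(\lambda\operatorname{Log}_x y),\qquad 0\le\lambda\le1 .$$
The hull $\operatorname{conv}A$ is the smallest set containing $A$ that is closed under these operations. For finite $A$, its closure is a *geodesic polytope*. The hull and its closure have the same distance function.

**Definition 2.1 (Geodesic program).** A geodesic program of length $S$ is a list of $S$ instructions $x\#_\lambda y$, where each of $x,y$ is an atom or the result of an earlier instruction. Its output is the last result, or an atom if $S=0$.

The outputs of geodesic programs are exactly the points of $\operatorname{conv}A$. In a product, a program acts separately on each factor.

We use the following facts about Hadamard manifolds with sectional curvature at least $-1$ [13, 19]. The distance to a convex set is convex, $\operatorname{Log}_x$ is $1$-Lipschitz, and
$$
\mathrm{Id}\preceq\operatorname{Hess}_x\tfrac12\operatorname{dist}(x,z)^2\preceq\bigl(1+\tfrac13\operatorname{dist}(x,z)^2\bigr)\mathrm{Id}.\tag{1}
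$$
The main example is the manifold $\mathbb P_d$ of real positive definite $d\times d$ matrices, with
$$\operatorname{dist}(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_{\rm F}.$$
Its curvature lies in $[-1/2,0]$, and its Loewner intervals are convex [3, 5].

Matrix inputs are rational and written in binary. Every tolerance $\varepsilon$ is the reciprocal of an integer written in unary. Thus running times may be polynomial in $1/\varepsilon$, as they are for Frank–Wolfe methods.

**Definition 2.2 (Distance problem).** Given a finite set $A$, a point $p$ and a tolerance $\varepsilon$, distinguish
$$\operatorname{dist}(p,\operatorname{conv}A)\le\varepsilon\qquad\text{from}\qquad\operatorname{dist}(p,\operatorname{conv}A)\ge2\varepsilon .$$

Hardness refers to polynomial-time many-one reductions to this promise problem.

**Definition 2.3 (Approximate RFW oracle).** Let $a\ge1$. An $a$-approximate oracle receives a finite set $A\subset\mathbb P_d$, a tolerance $\varepsilon$, a matrix $X$ within distance $2\varepsilon$ of $\operatorname{conv}A$, and a tangent vector $G$ at $X$. It returns a rational $Z\in\mathbb P_d$ within distance $\varepsilon$ of $\operatorname{conv}A$. If
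$$g:=\sup_{Y\in\operatorname{conv}A}\langle G,\operatorname{Log}_XY\rangle_X\ge0,$$
then $Z$ must also satisfy
$$\langle G,\operatorname{Log}_XZ\rangle_X\ge g/a-\varepsilon\|G\|_X .$$

For $G=-\operatorname{grad}f(X)$, the number $g$ is the Frank–Wolfe gap.

## 3 Curvature and the martingale of a geodesic program

Index the atoms by a finite set $\mathcal L$ of labels. Let $\Delta\subset\mathbb R^{\mathcal L}$ be the probability simplex, with vertices $e_\alpha$. Running a program on these vertices assigns a weight $w(x)\in\Delta$ to every atom and instruction $x$.

Define a process $(Y_t,w_t)$ that starts at the output. At an instruction $x\#_\lambda y$, run a standard Brownian motion $s$ from $\lambda$ until it reaches $0$ or $1$, and put
$$Y=x\#_sy,\qquad w=(1-s)w(x)+s\,w(y).$$
Continue from the endpoint reached, and remain constant upon reaching an atom. The absorption time has finite expectation. The process $w_t$ is a bounded continuous martingale, and $w_\infty$ is the vertex that labels $Y_\infty$. In particular, optional stopping applies to all stopping times, finite or not.

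Primes denote derivatives in $s$ along the current segment and are zero after absorption. For a smooth function $\varphi$ of $(Y,w)$, Itô's formula gives
$$
\mathbb E[\varphi_\infty\mid\mathcal F_t]-\varphi_t=\frac12\,\mathbb E\Bigl[\int_t^\infty\varphi''\,\Bigm|\,\mathcal F_t\Bigr].\tag{2}
$$
All such integrals are with respect to time.

A *guarded pair* $(u,\ell)$ consists of two linear forms on $\mathbb R^{\mathcal L}$ with
$$0\le u(e_\alpha)\le1,\qquad|\ell(e_\alpha)|\le1,\qquad u(e_\alpha)\ell(e_\alpha)=0\qquad(\alpha\in\mathcal L).$$
Its cost for a given program is
$$J(u,\ell):=\mathbb E\int_0^\infty u\,(\ell')^2\ \ge0,$$
where the forms are evaluated at $w_t$. The cost measures how much $\ell$ moves while its guard $u$ is positive.

Fix a complete Riemannian manifold $\mathcal N$, a point $o$, and orthonormal vectors $\xi_1,\xi_2\in T_o\mathcal N$. Let $R$ be the curvature tensor at $o$, with the convention that $\kappa=\langle R(\xi_1,\xi_2)\xi_2,\xi_1\rangle$ is the sectional curvature. For small $\delta>0$, set
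$$\iota_{u,\ell}(w):=\operatorname{Exp}_o\bigl(\delta u(w)\xi_1+\delta\ell(w)\xi_2\bigr).$$

**Lemma 3.1 (Third-order expansion).** There are $\delta_0,C>0$, depending only on $(\mathcal N,o)$, with the following property. Let $0<\delta\le\delta_0$, let $(u,\ell)$ be a guarded pair, and run any program on the atoms $\iota_{u,\ell}(e_\alpha)$. Its output $Y_0$ and weight $w_0$ satisfy
$$
\Bigl|\langle\xi_1,\operatorname{Log}_oY_0\rangle-\delta u(w_0)-\frac{\kappa\delta^3}{2}\Bigl(J(u,\ell)+\frac13u(w_0)\ell(w_0)^2\Bigr)\Bigr|\le C\delta^4 .\tag{3}
$$

The constants do not depend on the length of the program or on the number of atoms.

*Proof.* Put
$$y_t=\operatorname{Log}_oY_t,\qquad v_t=\delta u(w_t)\xi_1+\delta\ell(w_t)\xi_2 .$$
The closed ball of radius $\delta$ about $o$ contains the atoms and is convex for small $\delta$. Hence $|y_t|\le\delta$. Also $|v_t|\le\delta$, $v''=0$ and $y_\infty=v_\infty$.

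In normal coordinates the squared length of a vector $z$ at $y$ is
$$|z|^2-\tfrac13\langle R(z,y)y,z\rangle+O(|y|^3|z|^2).$$
The geodesic equation therefore reads
$$
y''=-\tfrac23R(y,y')y'+O(\delta^2|y'|^2).\tag{4}
$$
In particular, $|y''|=O(\delta|y'|^2)$, and $(|y|^2)''\ge|y'|^2$ for small $\delta$. Applying (2) to $|y|^2$ and $|v|^2$ gives
$$\mathbb E\Bigl[\int_t^\infty|y'|^2\Bigm|\mathcal F_t\Bigr]\le2\delta^2,\qquad\mathbb E\int_0^\infty|v'|^2\le\delta^2 .$$
Applying it to $y-v$ gives
$$
y_t-v_t=-\frac12\mathbb E\Bigl[\int_t^\infty y''\Bigm|\mathcal F_t\Bigr]=O(\delta^3).\tag{5}
$$
Applying it to $|y-v|^2$, which vanishes at absorption, then yields
$$\mathbb E\int_0^\infty|y'-v'|^2\le\mathbb E\int_0^\infty|y-v|\,|y''|=O(\delta^6).$$

By these estimates and Cauchy–Schwarz, each term on the right of
$$R(y,y')y'-R(v,v')v'=R(y-v,y')y'+R(v,y'-v')y'+R(v,v')(y'-v')$$
has expected integral $O(\delta^5)$. Equations (4) and (5) now give
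$$
\begin{aligned}
\langle\xi_1,y_0-v_0\rangle
&=\frac13\mathbb E\int_0^\infty\langle R(v,v')v',\xi_1\rangle+O(\delta^4)\\
&=\frac{\kappa\delta^3}{3}\,\mathbb E\int_0^\infty(u\ell'-\ell u')\ell'+O(\delta^4).
\end{aligned}
$$
Finally, $u\ell^2$ vanishes at every vertex of $\Delta$. Thus (2) gives
$$-u(w_0)\ell(w_0)^2=J(u,\ell)+2\,\mathbb E\int_0^\infty\ell u'\ell' .$$
Substitution proves (3). ∎

## 4 Hardness under nonzero curvature

Throughout this section, $\kappa\ne0$.

### 4.1 Stochastic formulas and their encoding

Let $\sigma_1,\dots,\sigma_n$ be Boolean variables, each marked *existential* or *random*. They are set in order, by a player or by a fair coin, respectively. For $F:\{0,1\}^n\to[0,1]$, put $V_n=F$. Obtain $V_{i-1}$ from $V_i$ by maximizing over $\sigma_i$ if it is existential and by averaging if it is random. The value of the game is $\operatorname{val}(F)=V_0$. We identify a formula with its indicator function.

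We use the following known form of $\mathrm{IP}=\mathrm{PSPACE}$ [21]; see also [6, 18].

**Theorem 4.1 (Stochastic satisfiability).** For 3-CNF formulas $\Phi$, it is PSPACE-hard to distinguish $\operatorname{val}(\Phi)=1$ from $\operatorname{val}(\Phi)\le1/2$.

Indeed, Shamir's protocol has public coins and perfect completeness. The verifier's final test can be written as a 3-CNF formula with further existential variables at the end. Padding lets us assume three distinct variables per clause.

We symmetrize the formula. Add a new first variable $\sigma_1$, marked random. Replace each clause $\Gamma$ by $\Gamma\vee\sigma_1$ and $\overline\Gamma\vee\neg\sigma_1$, where $\overline\Gamma$ has every literal negated. The two values of $\sigma_1$ give the original game and its complemented copy, so the value is unchanged. If the value is $1$, use a winning strategy in the first game and its complement in the second.

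We may therefore assume that $\Phi$ is *balanced*: each clause has four distinct variables, and, if $\operatorname{val}(\Phi)=1$, some deterministic strategy always wins and gives $\mathbb E\sigma_i=1/2$ for every $i$.

Let such a formula have $n$ variables and $q$ clauses. Introduce the labels
$$b,\qquad x_i,\ \bar x_i,\ c_i\quad(1\le i\le n),\qquad s_\Gamma\quad(\Gamma\text{ a clause}).$$
Each label also denotes the corresponding coordinate on $\mathbb R^{\mathcal L}$. The labels $x_i,\bar x_i$ represent the literals $\sigma_i,\neg\sigma_i$. Put $U_i=c_1+\dots+c_i$ and $U_0=0$. We use the following guarded pairs.

| Type | Guard $u$ | Form $\ell$ | Range |
|---|---|---|---|
| (i) | $\alpha$ | $0$ | every label $\alpha$ |
| (ii) | $x_i$ | $\bar x_i-c_i$ | every $i$ |
| (iii) | $U_{i-1}$ | $x_i-\bar x_i$ | random $i$ |
| (iv) | $U_n$ | $x_i+\bar x_i-b$ | every $i$ |
| (v) | $U_n$ | $\sum_{\alpha\in\Gamma}\alpha-b-s_\Gamma$ | every clause $\Gamma$ |

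Type (i) records the weights. Type (ii) forces variable $i$ to be decided by the time $c_i$ disappears. Type (iii) keeps each coin fair until the earlier variables are decided. Types (iv) and (v) test the final assignment.

Set $Q=2+3n+2q$. The number $m$ of pairs is at most $2Q$. Define $w^\star\in\Delta$ by
$$b=s_\Gamma=2/Q,\qquad x_i=\bar x_i=c_i=1/Q .$$
Every form $\ell$ in the table vanishes at $w^\star$. Let $\iota:\Delta\to\mathcal N^m$ have the components $\iota_{u,\ell}$. The instance is
$$
A=\{\iota(e_\alpha):\alpha\in\mathcal L\},\qquad p=\iota(w^\star).\tag{6}
$$

### 4.2 Exact membership from a winning strategy

**Proposition 4.2.** If $\operatorname{val}(\Phi)=1$ and $\delta\le\delta_0$, then $p\in\operatorname{conv}A$.

*Proof.* Call a nonzero vector $W\ge0$ *attained* if $\iota(W/\|W\|_1)\in\operatorname{conv}A$. Call a decomposition $W=W^1+W^2$ into nonzero nonnegative vectors *admissible* if, for every pair,
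$$u(W)=0\qquad\text{or}\qquad\ell(W^1)=\ell(W^2)=0 .$$
In that case each $\iota_{u,\ell}$ maps the segment between the normalizations of $W^1$ and $W^2$ to a constant-speed geodesic. This geodesic lies on the $\xi_2$-axis in the first case and on the $\xi_1$-axis in the second. Hence an admissible sum of attained vectors is attained.

Fix a winning strategy with $\mathbb E\sigma_i=1/2$. For a history $\pi=(\sigma_1,\dots,\sigma_i)$ of positive probability, define $W_\pi$ by
$$b=1,\qquad x_k=\mathbb E[\sigma_k\mid\pi],\qquad\bar x_k=1-x_k,$$
$$s_\Gamma=\sum_{\alpha\in\Gamma}\alpha-1,\qquad c_k=\begin{cases}0,&k\le i,\\ \bar x_k,&k>i.\end{cases}$$
Since the strategy always wins, $s_\Gamma\ge0$. The vector $W_\varnothing$ is proportional to $w^\star$. We prove by backward induction that every $W_\pi$ is attained.

For a complete history, all $U_k$ vanish. Moreover, for each $k$, either $x_k=0$ or $\bar x_k=c_k=0$. These properties pass to every nonnegative summand. Removing one coordinate at a time is therefore admissible, so $W_\pi$ is attained.

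For a history $\pi$ of length $i\ge1$, put
$$
W_\pi^+=W_\pi+(1-\sigma_i)e_{c_i}.\tag{7}
$$
Let $\pi'$ have length $i-1$. If $i$ is existential, then $W_{\pi'}=W^+_\pi$ for the extension $\pi$ chosen by the strategy. If $i$ is random, then
$$
W_{\pi'}=\tfrac12W^+_{\pi'0}+\tfrac12W^+_{\pi'1}.\tag{8}
$$
It remains to check that (8), and (7) with $\sigma_i=0$, are admissible.

- The forms of types (i), (iv) and (v) vanish on all summands.
- For type (iii) with index $k\le i$, the guard is zero. For $k>i$, the form vanishes on the summands because coin $k$ has not been tossed.
- For type (ii) with $k<i$, either $x_k=0$ or $\bar x_k=c_k=0$ on the sum. For $k>i$, the form vanishes on the summands. For $k=i$, it vanishes on the summands of (8), while in (7) the guard $x_i$ is zero.

This completes the induction. ∎

### 4.3 Recovering a play from a nearby point

Set $\theta=1/(16Q^2)$.

**Proposition 4.3.** There is $c\in(0,1]$, depending only on $(\mathcal N,o,\kappa)$, such that the following holds for $0<\delta\le cQ^{-7}$. Suppose a program has output within distance $\delta^4$ of $p$. Then its martingale admits a stopping time $T$ and a random $\sigma\in\{0,1\}^n$ such that $\beta:=b(w_T)$ satisfies $\mathbb E\beta\ge1/Q$ and
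$$
\mathbb E|x_i(w_T)-\beta\sigma_i|\le8\theta\qquad(1\le i\le n),\tag{9}
$$
$$
\mathbb E[\beta\,\Phi(\sigma)]\ge\mathbb E\beta-14q\theta,\tag{10}
$$
$$
\mathbb E[\beta F(\sigma)]\le\operatorname{val}(F)\,\mathbb E\beta+5n\theta\qquad\text{for every }F:\{0,1\}^n\to[0,1].\tag{11}
$$

*Proof.* **Costs.** In a factor of type (i), all points lie on the $\xi_1$-axis, and the output is exactly $\iota_{\alpha,0}(w_0)$. Hence $\|w_0-w^\star\|_\infty\le\delta^3$.

The map $\operatorname{Log}_o$ is $2$-Lipschitz near $o$, and each guard has at most $n$ nonzero coefficients. In every factor, therefore,
$$|\langle\xi_1,\operatorname{Log}_oY_0\rangle-\delta u(w_0)|\le(n+2)\delta^4 .$$
Both terms in the inner parentheses of (3) are nonnegative, so
$$J(u,\ell)\le2(n+2+C)\delta/|\kappa| .$$
Each $\ell$ has at most six nonzero coefficients. For small enough $c$, we thus have
$$J(u,\ell)\le\theta^3,\qquad|\ell(w_0)|\le\theta,\qquad b(w_0)\ge1/Q .$$
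If $\rho$ is a stopping time and $u(w_t)\ge\theta$ for all $t<\rho$, the Itô isometry gives
$$
\mathbb E|\ell(w_\rho)|\le|\ell(w_0)|+\sqrt{J(u,\ell)/\theta}\le2\theta .\tag{12}
$$

**The assignment.** Let $T_i=\inf\{t:U_i(w_t)\le\theta\}$ and $T=T_n$. Then $0=T_0\le T_1\le\dots\le T\le\infty$, and $\mathbb E\beta=b(w_0)\ge1/Q$.

Let $\rho$ be the first time at which $x_i\le\theta$ or $U_i\le\theta$. It is finite, since $x_i$ and $U_i$ are not both positive at any vertex. At time $\rho$,
$$\min(x_i,\bar x_i)\le\theta+|\bar x_i-c_i| .$$
By (12) for type (ii), the right side has expectation at most $3\theta$. The minimum of two martingales is a supermartingale, and $\rho\le T_i$. Therefore
$$\mathbb E\min\bigl(x_i(w_{T_i}),\bar x_i(w_{T_i})\bigr)\le3\theta .$$

Set $\sigma_i=1$ if $x_i(w_{T_i})>\bar x_i(w_{T_i})$, and $\sigma_i=0$ otherwise. This variable is $\mathcal F_{T_i}$-measurable. Let
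$$L_i=(1-\sigma_i)x_i(w_T)+\sigma_i\bar x_i(w_T)$$
be the weight of the false literal at time $T$. Optional stopping gives $\mathbb EL_i\le3\theta$. At time $T$ we also have
$$
|x_i-\beta\sigma_i|+|\bar x_i-\beta(1-\sigma_i)|\le2L_i+|x_i+\bar x_i-b| .\tag{13}
$$
By (12) for type (iv), the right side has expectation at most $8\theta$. This proves (9).

**The clauses.** If $\sigma$ violates $\Gamma$, all four of its literals are false. Since $s_\Gamma\ge0$, the number $\beta$ is then at most the sum of the four corresponding $L_i$ and the absolute value of the type (v) form at $w_T$. Thus
$$\mathbb E\bigl[\beta\,\mathbf 1\{\sigma\text{ violates }\Gamma\}\bigr]\le14\theta .$$
Summing over clauses proves (10).

**The coins.** Evaluate the value functions $V_i$ of $F$ at $\sigma$. If $i$ is existential, then $V_i\le V_{i-1}$. If $i$ is random, then
$$V_i-V_{i-1}=\tfrac12H(2\sigma_i-1),\qquad H=V_i(\sigma_{<i},1)-V_i(\sigma_{<i},0).$$
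Here $|H|\le1$, and $H$ is $\mathcal F_{T_{i-1}}$-measurable. Using (13), optional stopping, and (12) for type (iii), we obtain
$$
\begin{aligned}
\mathbb E[\beta H(2\sigma_i-1)]
&\le\mathbb E[H\,(x_i-\bar x_i)(w_T)]+8\theta\\
&=\mathbb E[H\,(x_i-\bar x_i)(w_{T_{i-1}})]+8\theta\le10\theta .
\end{aligned}
$$
In both cases $\mathbb E[\beta V_i]\le\mathbb E[\beta V_{i-1}]+5\theta$. Summation proves (11). ∎

### 4.4 Nonflat manifolds and positive definite matrices

**Theorem 4.4 (Hardness on powers of a nonflat manifold).** Fix a complete Riemannian manifold $\mathcal N$ and orthonormal vectors $\xi_1,\xi_2\in T_o\mathcal N$ spanning a plane of nonzero curvature. The distance problem on $\mathcal N^m$, with $m$ part of the input, is PSPACE-hard. Here points are specified in each factor by rational normal coordinates in this plane, within a fixed small ball about $o$. The yes-instances satisfy $p\in\operatorname{conv}A$.

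*Proof.* Take $c$ rational with $c\le\delta_0$, put $\delta=cQ^{-7}$, and form the instance (6). If $\operatorname{val}(\Phi)=1$, Proposition 4.2 gives $p\in\operatorname{conv}A$.

If $\operatorname{dist}(p,\operatorname{conv}A)<\delta^4$, then (10) and (11) with $F=\Phi$ give
$$\operatorname{val}(\Phi)\ge1-(5n+14q)\theta Q\ge1-7Q^2\theta=\tfrac9{16}.$$
Hence $\operatorname{val}(\Phi)\le1/2$ implies $\operatorname{dist}(p,\operatorname{conv}A)\ge\delta^4$. The integer $1/\varepsilon=\lceil2\delta^{-4}\rceil$ is polynomial in $Q$, so Theorem 4.1 completes the proof. ∎

The theorem covers products of spheres, of hyperbolic planes, and of copies of $SO(3)$. If $\mathcal N$ is flat, normal coordinates are locally isometric, and the same problem is a convex quadratic program.

**Corollary 4.5 (Hardness near the identity).** The distance problem on $\mathbb P_d$ is PSPACE-hard. This holds for rational block-diagonal matrices with $2\times2$ blocks, all within distance $1/d$ of $I$, and with $p\in\operatorname{conv}A$ in the yes-instances.

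*Proof.* Take $\mathcal N=\mathbb P_2$, $o=I$, and
$$\xi_1=\frac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\xi_2=\frac1{\sqrt2}\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
Then $\kappa=-1/2$, and $\operatorname{Exp}_I$ is the matrix exponential. Block-diagonal matrices form a convex isometric copy of $\mathbb P_2^m$ in $\mathbb P_d$, where $d=2m\le4Q$.

Put $k=\lceil2Q^8/c\rceil$ and $\delta=\sqrt2\,Q\log(1+1/k)$, so that $1/k\le\delta\le cQ^{-7}$. Every block in (6) equals
$$\exp\bigl(j\log(1+1/k)\sqrt2\,\xi_i\bigr)$$
for some $i\in\{1,2\}$ and an integer $|j|\le Q$. Such a block is rational and has polynomial bit length. All the matrices lie within distance $\delta\sqrt m\le1/d$ of $I$. The proof of Theorem 4.4 applies with $\varepsilon=1/(2k^4)$. ∎

By (1), the objective $f=\frac12\operatorname{dist}(\cdot,p)^2$ is $1$-strongly convex and $(1+2/d^2)$-smooth on these polytopes. Deciding whether its minimum is $0$ or at least $2\varepsilon^2$ is nevertheless PSPACE-hard.

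## 5 A polynomial-space algorithm

The definition of the hull gives no bound on the depth of a program. We replace programs by approximate barycentric steps of a prescribed length, of which polynomially many suffice along each branch.

Let $\mathcal M$ be a Hadamard manifold of dimension $\nu$ and curvature at least $-1$. Let $A\subset\mathcal M$ be finite, with diameter at most $D$, where $D\ge1$. Write $\mathcal X=\operatorname{conv}A$, fix $o\in A$, and define
$$\omega(x)=\begin{cases}1-\operatorname{dist}(x,o)^2/(2D^2),&x\in\mathcal X\setminus A,\\0,&x\in A.\end{cases}$$
Thus $1/2\le\omega\le1$ on $\mathcal X\setminus A$.

**Lemma 5.1 (One barycentric step).** Let $0<r\le1$, $\gamma=3r^2/(8D^2)$ and $x\in\mathcal X\setminus A$. There are points $y_1,\dots,y_{\nu+2}\in\mathcal X$ within distance $r$ of $x$, and a probability vector $\lambda$, such that
$$\Bigl\|\sum_i\lambda_i\operatorname{Log}_xy_i\Bigr\|\le r^3,\qquad\sum_i\lambda_i\omega(y_i)\le\omega(x)-\gamma .$$

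*Proof.* Let $B$ be the closed ball of radius $r$ about $x$, and put
$$E=(A\cap B)\cup(\mathcal X\cap\partial B).$$
The set $\operatorname{conv}E\cup(\mathcal X\setminus B)$ is convex. Indeed, a segment between two of its points stays in $\mathcal X$ and meets $B$, if at all, in a subsegment whose endpoints belong to $\operatorname{conv}E$. This set contains $A$, so it equals $\mathcal X$. Hence $x\in\operatorname{conv}E$.

Consider the points $z\in B$ for which some finitely valued random point $Y\in E$ satisfies $\varphi(z)\le\mathbb E\varphi(Y)$ for all convex functions $\varphi$ on $B$. They include $E$, and mixing distributions shows that they form a convex set. Choose such a $Y$ for $x$.

Put $v=\mathbb E\operatorname{dist}(x,Y)^2\le r^2$ and $\zeta=1+r^2/3$. For every $z\in\mathcal M$, the function $\zeta\operatorname{dist}(\cdot,z)^2-\operatorname{dist}(\cdot,x)^2$ is convex on $B$ by (1). Therefore
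$$
\mathbb E\operatorname{dist}(Y,z)^2\ge\operatorname{dist}(x,z)^2+v/\zeta .\tag{14}
$$
For a unit vector $\xi$ and $z=\operatorname{Exp}_x(r\xi)$, inequality (1) also gives
$$\operatorname{dist}(Y,z)^2\le\operatorname{dist}(Y,x)^2-2r\langle\xi,\operatorname{Log}_xY\rangle+r^2+\tfrac43r^4 .$$
Together these imply $2r\langle\xi,\mathbb E\operatorname{Log}_xY\rangle\le5r^4/3$. Thus $\|\mathbb E\operatorname{Log}_xY\|\le r^3$.

Next take $z=o$ in (14). Since $\zeta\le4/3$ and $v\ge r^2\Pr(Y\notin A)$,
$$\mathbb E\omega(Y)\le\omega(x)-\gamma\Pr(Y\notin A)-\tfrac12\Pr(Y\in A)\le\omega(x)-\gamma .$$
Carathéodory's theorem, applied to $(\operatorname{Log}_xY,\omega(Y))\in\mathbb R^{\nu+1}$, reduces the support to $\nu+2$ points. ∎

Fix $0<\tau\le1$. Let $\mathcal G\subset\mathcal M$ be a finite set with a point within distance $\tau$ of each point of $\mathcal X$. Let $\Lambda$ be a finite $\tau$-net, in the $\ell_1$ norm, of the probability vectors of length $\nu+2$. Define $\phi_0(x)=\operatorname{dist}(x,A)$ and
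$$
\phi_{k+1}(x)=\min\Bigl\{\phi_0(x),\ \min_{\lambda\in\Lambda,\;y_i\in\mathcal G}\Bigl(\Bigl\|\sum_i\lambda_i\operatorname{Log}_xy_i\Bigr\|+\sum_i\lambda_i\phi_k(y_i)\Bigr)\Bigr\}.\tag{15}
$$
This recursion is in the spirit of the stochastic-control description of Euclidean convex envelopes [17].

**Proposition 5.2.** For every $p\in\mathcal M$, $0<r\le1$ and $k\ge0$,
$$
0\le\phi_{k+1}(p)-\operatorname{dist}(p,\mathcal X)\le2De^{-\gamma k}+\tfrac{16}3rD^2+9(k+2)D\tau .\tag{16}
$$

*Proof.* The function $\operatorname{dist}(\cdot,\mathcal X)$ is convex and has a subgradient of norm at most one at every point. Hence
$$\operatorname{dist}(x,\mathcal X)\le\Bigl\|\sum_i\lambda_i\operatorname{Log}_xy_i\Bigr\|+\sum_i\lambda_i\operatorname{dist}(y_i,\mathcal X).$$
The lower bound follows by induction.

For the upper bound, set $h_0=2D$ and $h_{k+1}=(1-\gamma)h_k+2r^3$. We claim that
$$
\phi_k(\tilde x)\le h_k\omega(x)+9(k+1)D\tau\qquad\text{if }x\in\mathcal X,\ \operatorname{dist}(x,\tilde x)\le\tau .\tag{17}
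$$
This is immediate if $k=0$ or $x\in A$. For the induction step at $x\notin A$, take $y_i,\lambda$ from Lemma 5.1 and round them to $\tilde y_i\in\mathcal G$ and $\tilde\lambda\in\Lambda$.

Moving $x$ to $\tilde x$ changes the norm in (15) by at most $3\tau$, by (1). Moving the $y_i$ changes it by at most $\tau$, and changing $\lambda$ adds at most $3\tau$. Since $0\le\phi_k(\tilde y_i)\le D+1$, changing $\lambda$ adds at most $(D+1)\tau$ to the other term. The total is at most $9D\tau$. Consequently,
$$\phi_{k+1}(\tilde x)\le r^3+h_k(\omega(x)-\gamma)+9(k+2)D\tau .$$
As $1/2\le\omega(x)\le1$, this proves (17) for $k+1$.

Now $h_k\le2De^{-\gamma k}+2r^3/\gamma$. In (15) at $p$, take all $y_i$ equal to a grid point within distance $\tau$ of some $x\in\mathcal X$. Use (17) and take the infimum over $x$ to obtain (16). ∎

**Theorem 5.3 (PSPACE-completeness).** The distance problem on $\mathbb P_d$, with $d$ part of the input, is PSPACE-complete. The distance can be computed to additive error $\varepsilon$ in space polynomial in the input length and $1/\varepsilon$.

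*Proof.* Corollary 4.5 gives hardness. For the algorithm, choose a polynomially bounded integer $L\ge1$ such that all input matrices lie in $[2^{-L}I,2^LI]$. This interval contains $\mathcal X$, and we may take $D=2Ld$. Set
$$r=\frac{\varepsilon}{32D^2},\qquad k=\Bigl\lceil\gamma^{-1}\log\frac{12D}{\varepsilon}\Bigr\rceil,\qquad\tau=\frac{\varepsilon}{54(k+2)D}.$$
Then $k$ and $1/\tau$ are polynomially bounded, and the right side of (16) is at most $\varepsilon/2$.

For $\mathcal G$, take the matrices in $[2^{-L-1}I,2^{L+1}I]$ whose entries lie on a sufficiently fine dyadic grid. Take $\Lambda$ dyadic as well. Their elements have polynomial bit length and can be enumerated in polynomial space. The distances and norms in (15) can be evaluated to error $\tau$ in polynomial space, using approximate eigendecompositions.

Evaluate $\phi_{k+1}(p)$ by depth-first recursion. Each level stores $\nu+2$ matrices, a weight vector, a partial sum and a running minimum, where $\nu=d(d+1)/2$. Minima and convex combinations do not amplify absolute errors. The numerical error is therefore at most $(k+2)\tau\le\varepsilon/2$. Running this procedure with tolerance $\varepsilon/3$ solves the distance problem. ∎

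## 6 Consequences for Riemannian Frank–Wolfe

### 6.1 The oracle and the open-loop schedule

Euclidean Frank–Wolfe tolerates multiplicative oracle errors when its steps are suitably enlarged [14]. The same calculation applies to the schedule $a/(k+a)$ studied in [5], with $a$ equal to the approximation factor.

**Theorem 6.1 (Complexity of the oracle).** On $\mathbb P_d$, a $1$-approximate oracle in the sense of Definition 2.3 can be implemented in polynomial space. If an $a(d)$-approximate oracle can be implemented in polynomial time for some polynomial $a$, then $\mathrm P=\mathrm{PSPACE}$.

*Proof.* For the first claim, enumerate a grid as above with $\tau\le\varepsilon/4$. Estimate the distance of each grid point to $\operatorname{conv}A$ to error $\varepsilon/4$, and retain it if the estimate is at most $\varepsilon/2$. Retained points lie within $\varepsilon$ of the hull, and each point of the hull lies within $\varepsilon/4$ of a retained point. Since $\operatorname{Log}_X$ is $1$-Lipschitz, it suffices to maximize $\langle G,\operatorname{Log}_XZ\rangle_X$ over retained points to error $\varepsilon\|G\|_X/2$.

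For the second claim, increase $a$ if necessary so that it is an integer at least $2$. Take an instance from Corollary 4.5, and put
$$k_*=12a^2/\varepsilon^2,\qquad\tau=\frac{\varepsilon^2}{16(k_*+a)^2},\qquad\eta_k=\frac a{k+a}.$$
Start at an atom $X_0$. For $k<k_*$, choose a rational tangent vector $G_k$ within $\tau$ of $\operatorname{Log}_{X_k}p$. Call the oracle with tolerance $\tau$ to obtain $Z_k$. Round $X_k\#_{\eta_k}Z_k$ to a dyadic matrix $X_{k+1}$, with error at most $\tau/k_*$.

Convexity of the distance to the hull gives
$$\operatorname{dist}(X_k,\operatorname{conv}A)\le\tau+k\tau/k_*\le2\tau,$$
so every call is valid. All points lie within distance $1/2$ of $I$, and the procedure takes polynomial time.

Let $r_k=\operatorname{dist}(X_k,p)$. In a no-instance, $r_k\ge2\varepsilon-2\tau>\varepsilon$ for all $k$. We show that in a yes-instance some $r_k$ is at most $\varepsilon/2$.

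Suppose otherwise. Since $p\in\operatorname{conv}A$, the optimal oracle value is at least $r_k^2-\tau>0$. The oracle guarantee yields
$$\langle\operatorname{Log}_{X_k}p,\operatorname{Log}_{X_k}Z_k\rangle_{X_k}\ge r_k^2/a-4\tau .$$
Using (1), and allowing $3\tau$ for rounding, we get
$$r_{k+1}^2\le\Bigl(1-\frac{2\eta_k}a\Bigr)r_k^2+\frac43\eta_k^2+11\tau\le\Bigl(1-\frac2{k+a}\Bigr)r_k^2+\frac{3a^2}{(k+a)^2}.$$
Induction gives $r_k^2\le3a^2/(k+a)$. At $k=k_*$ this is less than $\varepsilon^2/4$, a contradiction. The iterates therefore decide a PSPACE-hard problem in polynomial time. ∎

### 6.2 An unconditional bound on geodesic steps

RFW with its oracle restricted to the atoms produces a geodesic program. This remains true for every step-size rule with steps in $[0,1]$, and for methods that also interpolate between stored iterates. The next bound applies even when the instructions are chosen with unlimited computation.

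**Theorem 6.2 (Exponentially many steps).** There is an absolute constant $c'>0$ such that, for every $n\ge1$, there are $3n+1$ rational atoms in $\mathbb P_{12n+2}$ and a rational point $p$ in their hull with the following property. Every geodesic program whose output lies within distance $c'n^{-28}$ of $p$ has length at least $2^{n-2}$.

*Proof.* Use the construction of Corollary 4.5 with $n$ random variables and no clauses. This formula is balanced and has value $1$. There are $3n+1$ labels and $6n+1$ pairs, and $\delta^4\ge c'n^{-28}$ for a suitable $c'$. Proposition 4.2 gives $p\in\operatorname{conv}A$.

Apply Proposition 4.3 to a program of length $S$ with the stated accuracy. Its output weight is close to $w^\star$ and is not a vertex, so $S\ge1$. The martingale stays on the $S$ segments in $\Delta$ defined by the instructions.

For $z\in\{0,1\}^n$, let
$$R_z=\Bigl\{w\in\Delta:\sum_i|x_i(w)-z_ib(w)|<\tfrac12b(w)\Bigr\}.$$
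The linear form
$$\sum_i(1-2z_i)(x_i-z_ib)-\tfrac12b$$
is negative on $R_z$ and positive on $R_{z'}$ for every $z'\ne z$. Thus a point of $R_z$ cannot lie between two points of other regions. Each segment consequently meets at most two regions.

Let $F(z)=1$ if $R_z$ meets one of the segments, and $F(z)=0$ otherwise. All variables are random, so $\operatorname{val}(F)\le2S/2^n$. If $F(\sigma)=0$, then $w_T\notin R_\sigma$, and hence
$$\beta\le2\sum_i|x_i(w_T)-\beta\sigma_i| .$$
Equations (9) and (11) give
$$\mathbb E\beta-16n\theta\le\mathbb E[\beta F(\sigma)]\le\frac{2S}{2^n}\mathbb E\beta+5n\theta .$$
Since $21n\theta\le7Q\theta\le\frac7{16}\mathbb E\beta$, we conclude that $S\ge2^{n-2}$. ∎

## 7 Conclusion

At inverse-polynomial accuracy, the distance to a geodesic polytope of positive definite matrices is PSPACE-complete. The hardness is local and appears on the powers of every nonflat complete manifold. It passes through the open-loop Frank–Wolfe iteration to every polynomial-factor approximation of the oracle. Unless $\mathrm P=\mathrm{PSPACE}$, efficient RFW methods therefore need more information about the feasible set than a list of atoms.

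The lower bounds use a growing dimension and a growing number of atoms. They do not address sets supplied with a separation or projection oracle, and the accuracy exponent has not been optimized. Exact membership is PSPACE-hard by Corollary 4.5, but our upper bound does not cover it. Its decidability, and the complexity of the distance problem for three matrices, are left open.
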